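\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pref}{\texttt{Pref-MH}}
\newcommand{\Refl}{\texttt{Reflect-MH}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\avar}{avar}
\DeclareMathOperator{\KL}{KL}

\title{What Is a Vote Worth?\\ The Optimal Cost of Exact MCMC From Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Pref{} samples exactly from a distribution defined by Bradley--Terry judges, using only their binary votes. It is optimal among reversible acceptance rules that share its proposal and its queries. We determine what can be gained by changing everything else: the proposal, the pairs that are compared, the stopping rule, reversibility and memory. On every finite state space, and for any number of judges, we find the least number of votes per effective sample, including the constant. It is given by an optimal transport formula. A new exact sampler, \Refl, attains it in the limit without knowing the judges' scores. The lower bound holds on general state spaces. It implies that an effective sample of the score $s$ costs at least $2.27\Var_\pi(s)$ votes, even when the proposal is the target $\pi$ itself. We also locate \Pref{} relative to the optimum. With one judge, its best-tuned version loses a factor of at most $2$, and $2$ is sharp. With two judges, it can lose an exponential factor under every proposal and every budget.
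\end{abstract}

\section{Introduction}

People and language models can often compare two outputs when they cannot score either one. Smogorghevski, Rosenfeld and Romano \cite{srr} showed that such comparisons suffice for exact Markov chain Monte Carlo (MCMC). Their sampler, \Pref, collects $N$ votes between the current state and a proposal, and uses them in a Metropolis--Hastings (MH) decision. They prove that no other exact reversible rule accepts more often from the same votes.

This theorem fixes the proposal and the queries, and it measures progress per step. When judges are expensive, the relevant measure is progress per vote. The discussion in \cite{srr} identifies the number of votes as the obstacle to using human judges, and suggests better proposals as a remedy. There are other candidates. A sampler could compare against reference states, stop voting early, remember old votes, or move many samples at once.

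We therefore ask: \emph{over all exact samplers, how few votes can an effective sample cost, and how far is \Pref{} from that limit?}

\subsection*{Preview of the optimal cost and key contributions}

We start with a lower bound for each individual target (Thm.~\ref{thm:lower}). Give two states whose scores differ by $\Delta$ the distance $2\cosh(\Delta/2)$. For a function $f$, let $W_i(f)$ be the cost of transporting the positive part of $(f-\pi f)\pi$ to its negative part, in the distances of judge $i$. Every exact sampler satisfies
\[
(\text{votes per step})\times(\text{asymptotic variance of }f)\ \ge\ \Big(\sum_i W_i(f)\Big)^2 .
\]
In particular, no proposal reduces the cost of an effective sample of the score below $2.27$ times the variance of the score (Cor.~\ref{cor:heat}).

The central result is that this bound is the true optimum on every finite space (Thm.~\ref{thm:upper}). The construction rests on a conservation law (Lemma~\ref{lem:cons}): a sampler can pay for a new copy of a state with one vote that the state has won. The factor $K/(N-K+1)$ of \cite{srr} is the smallest instance of this law. \Refl{} applies the law to a population of samples, and lets the votes choose the move.

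Finally, we compare \Pref{} with the optimum. For one judge, the worst-case ratio after tuning is exactly $2$ (Thm.~\ref{thm:two}). For several judges, \Pref{} must transport mass along the same routes for all of them, whereas the optimum uses separate routes (Thm.~\ref{thm:multi}). With two additive judges on strings of length $2d$, the difference can be $\Omega(d)$ votes against $4$. On a space of $2M$ states, it can be $\Omega(e^M)$ against $O(M^2)$ (Sec.~\ref{sec:examples}).

\paragraph{Related work.}
The closest results are Theorems 3 and 5 of \cite{srr}, which compare acceptance rules for a fixed proposal and fixed queries. Fotakis, Kalavasis and Tzamos \cite{fkt} give perfect samplers from passively drawn comparisons. Work on Bernoulli-factory MCMC analyzes the tuning and cost of particular acceptance mechanisms \cite{avlr,sg}. For a different noisy oracle, Zhang, Cooper and De Sa \cite{zcd} prove a worst-case lower bound for stateless exact minibatch MH. Our bounds hold target by target, allow memory and non-reversibility, and match in the constant. The lower bound is a Cram\'er--Rao argument in the form of Dechant and Sasa \cite{ds}. The sampler combines the ideas of Creutz's demon \cite{creutz} and Adler's over-relaxation \cite{adler}. Appx.~\ref{app:related} credits the other ingredients.

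\section{Problem Setup and Background}

Let $p_0$ be a known distribution on a standard Borel space $\X$. When $\X$ is finite we assume $p_0>0$. There are $m$ judges with unknown scores $s=(s_1,\dots,s_m)$, where $s_i:\X\to\mathbb R$. The target is
\[
\pi(dx)=\pi_s(dx)\propto p_0(dx)\exp\Big(\sum_{i=1}^m s_i(x)\Big).
\]
A \emph{vote} of judge $i$ on $(x,y)$ favors $y$ with probability $p_i=1/(1+e^{s_i(x)-s_i(y)})$, independently of the past. We define the \emph{length}
\[
\ell_i(x,y):=2\cosh\frac{s_i(y)-s_i(x)}{2}=\frac1{\sqrt{p_i(1-p_i)}} .
\]

\paragraph{The $N$-vote rule.}
\Pref{} proposes $y\sim q(\cdot\mid x)$ and takes $N$ votes from each judge. If $K_i$ votes of judge $i$ favor $y$, it accepts with probability
\[
\min\Big\{1,\ r_0(x,y)\prod_{i}\frac{K_i}{N-K_i+1}\Big\},
\qquad r_0(x,y)=\frac{p_0(y)q(x\mid y)}{p_0(x)q(y\mid x)} .
\]
Write $\bar\alpha(x,y)$ for the mean of this probability. The proof of Theorem 4 in \cite{srr} shows that, for arbitrary $p_1,\dots,p_m\in(0,1)$ and $0<r_0<\infty$,
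\begin{equation}\label{eq:balance}
\bar\alpha(x,y)=r_0(x,y)\Big(\prod_i\frac{p_i}{1-p_i}\Big)\bar\alpha(y,x).
\end{equation}
We charge \Pref{} no votes when it proposes the current state.

\paragraph{General exact samplers.}
A \emph{sampler} is a Markov chain $(Z_j)$ on any standard Borel space. Each transition is computed by a randomized procedure that has no access to $s$ except through votes. It may query any judges on any pairs, adaptively, and it must stop almost surely. Each state $z$ displays a fixed number $n\ge1$ of samples $x_1(z),\dots,x_n(z)\in\X$. The rest of $z$ is memory.

The sampler is \emph{exact} if, for every $s$ with a normalizable target, it has an invariant law $\mu_s$ such that:
\begin{enumerate}
\item[(i)] under $\mu_s$, each displayed sample has law $\pi_s$;
\item[(ii)] $\KL(\mu_s\,\|\,\mu_{s+th})=O(t^2)$ as $t\to0$, for every bounded $h=(h_1,\dots,h_m)$.
\end{enumerate}
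Condition (ii) excludes a chain that starts with $s$ written in its memory. It holds automatically if $\mu_s=\pi_s^{\otimes n}$, and hence for every chain on $\X$ itself. It also holds for every irreducible finite-state chain with a bounded budget.

A sampler may be tuned to a guess of $s$, and the guess may be correct. As in the optimality proof of \cite{srr}, it must remain exact if the guess is wrong.

\paragraph{Cost.}
Let $B$ be the expected number of votes per step in stationarity. For $f\in L^2(\pi)$, put $F(z)=n^{-1}\sum_{a=1}^n f(x_a(z))$ and define
\[
\avar(f):=\liminf_{T\to\infty}\frac1T\Var\Big(\sum_{j<T}F(Z_j)\Big),
\qquad \C(f):=B\cdot\avar(f).
\]
We set $\C(f)=\infty$ if either factor is infinite. The ratio $\C(f)/\Var_\pi(f)$ is the number of \emph{votes per effective sample} of $f$. Only votes are charged; proposals and computation are free.

\section{Main Results: The Optimal Cost of Exact Sampling}

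\subsection{A lower bound for every exact sampler}

Call a bounded measurable function $h$ \emph{admissible for judge $i$} if $|h(x)-h(y)|\le\ell_i(x,y)$ for all $x,y$. Define
\begin{equation}\label{eq:W}
W_i(f):=\sup\{\Cov_\pi(f,h):h\text{ admissible for judge }i\},
\qquad \C^\star(f):=\Big(\sum_{i=1}^mW_i(f)\Big)^2 .
\end{equation}
On a finite space, Kantorovich duality identifies $W_i(f)$ with the transport cost described in the introduction. Mass may pass through intermediate states. A score gap $\Delta$ costs about $e^{\Delta/2}$ in one hop, but only $O(\Delta)$ along a ladder of states with evenly spaced scores.

For finite $\X$ we can also treat all functions $f$ at once. A \emph{design} is a probability vector $w=(w_{i,e})$, indexed by judges $i$ and unordered pairs $e=\{x,y\}$ of distinct states. It is \emph{positive} if all its entries are. Define the graph Laplacians $L_i$ and the form $Q_w$ by
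\begin{align}
h^\top L_ih&:=\sum_{e=\{x,y\}}w_{i,e}\,\frac{(h(x)-h(y))^2}{\ell_i(x,y)^2},\notag\\
Q_w(f)&:=\sup_{h_1,\dots,h_m}\ \sum_i\big(2\Cov_\pi(f,h_i)-h_i^\top L_ih_i\big).\label{eq:Q}
\end{align}
The design of a sampler records the stationary fraction of its votes spent on each $(i,e)$. Comparisons of a state with itself are fair coins, so we may assume that none are made. If $B=0$, any design may be used.

\begin{theorem}[Lower bound]\label{thm:lower}
Every exact sampler satisfies $\C(f)\ge\C^\star(f)$, for every $s$ and every $f\in L^2(\pi)$. If $\X$ is finite and the sampler has design $w$, then $\C(f)\ge Q_w(f)$ for all $f$. Moreover, $\min_wQ_w(f)=\C^\star(f)$.

See Appx.~\ref{app:lower} for the proof.
\end{theorem}

An exact chain must respond to a small change in the scores, and it can detect the change only through votes. The same sensitivity carries the noise of the votes into its averages.

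For an explicit consequence, let
\[
\lambda:=\max_{\Delta>0}\frac{\Delta}{2\cosh(\Delta/2)}=0.6627\ldots,
\qquad\text{attained at }\Delta_\star=2.399\ldots
\]

\begin{corollary}[A limit on every proposal]\label{cor:heat}
Suppose that each $s_i\in L^2(\pi)$, and let $S=\sum_is_i$. Every exact sampler satisfies
\[
\C(S)\ \ge\ \lambda^{-2}\Var_\pi(S)^2,\qquad \lambda^{-2}=2.276\ldots
\]
If $m=1$, $\X=\{0,\dots,M\}$ and $s(x)=\Delta_\star x$, then the right side equals $\C^\star(S)$ for every $p_0$.

See Appx.~\ref{app:lower} for the proof.
\end{corollary}

For bounded scores, the proof uses exactness only along the line $(1+t)s$. The bound therefore persists for a sampler that knows the scores up to a common temperature.

\subsection{A conservation law behind the $N$-vote rule}

Let $\X$ be finite. Take $n$ independent samples from $\pi$, and let $c(x)$ be the number equal to $x$. Independently, cast a prescribed number of votes for each $(i,e)$. Let $k_i(x)$ be the number of votes of judge $i$ won by $x$, and let $D_i(k_i)$ count the outcomes of that judge's votes with win vector $k_i$. Then
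\begin{equation}\label{eq:joint}
\mathbb P_s(c,k)\ \propto\ \Omega(c,k)\exp\Big(\sum_i\langle s_i,c+k_i\rangle\Big),
\qquad
\Omega(c,k):=\prod_x\frac{p_0(x)^{c(x)}}{c(x)!}\prod_iD_i(k_i),
\end{equation}
because the Bradley--Terry denominators do not depend on the outcomes. We set $\Omega=0$ on impossible configurations.

The weight $\Omega$ is known, and the scores enter only through the totals $\tau_i=c+k_i$. Write
\[
\omega_\tau(c):=\Omega(c,\tau_1-c,\dots,\tau_m-c).
\]

\begin{lemma}[Conservation law]\label{lem:cons}
An update rule $U(c'\mid c,\tau)$ preserves the $\mathrm{Multinomial}(n,\pi_s)$ law for every $s$ if and only if
\[
\sum_c\omega_\tau(c)\,U(c'\mid c,\tau)=\omega_\tau(c')\qquad\text{for all $\tau$ and $c'$.}
\]
See Appx.~\ref{app:upper} for the proof.
\end{lemma}

Once the totals are fixed, exact sampling from votes thus becomes ordinary MCMC for a known weight. For instance, take one sample, one judge and $N$ votes on $\{x,y\}$, of which $y$ wins $K$. Moving the sample from $x$ to $y$ at fixed totals replaces $K$ by $K-1$. This multiplies $D_1$ by
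\[
\binom{N}{K-1}\Big/\binom NK=\frac K{N-K+1},
\]
which is the factor used by \Pref.

\subsection{An optimal sampler via reflection}

For large $n$, the weight $\omega_\tau$ is nearly Gaussian. Redrawing $c$ from it would be exact, but would add noise that does not come from the votes. \Refl{} instead reflects $c$ through the mode of $\omega_\tau$. The move is determined by the votes, and its acceptance probability tends to one. An occasional \Pref{} step keeps the chain from sticking in rare configurations.

\begin{algorithm}[h]
\caption{One step of \Refl}\label{alg}
\begin{algorithmic}[1]
\Require Samples $(x_1,\dots,x_n)$ with counts $c$, positive design $w$, parameter $\varepsilon\in(0,1)$
\State With probability $\varepsilon$, update each sample independently by \Pref{} with $q=p_0$ and $N=1$, and return the result.
\State Otherwise, cast $\lfloor nw_{i,e}\rfloor$ votes for each $(i,e)$, and form the totals $\tau_i=c+k_i$.
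\State Let $c^\circ$ be the lexicographically first maximizer of $\omega_\tau$, and set $c'=2c^\circ-c$.
\State Replace $c$ by $c'$ with probability $\min\{1,\omega_\tau(c')/\omega_\tau(c)\}$.
\State \Return a uniformly random $n$-tuple with counts $c$.
\end{algorithmic}
\end{algorithm}

The best design depends on $s$, but it can be learned. In the \emph{self-tuning} version for a function $f$, line 2 begins with $\lceil\sqrt n\rceil$ fresh pilot votes for each $(i,e)$. Smoothed log-odds against a fixed state give an estimate $\hat s$ of the scores, up to irrelevant additive constants. The step then uses the design that minimizes $Q_w(f)+\varepsilon\sum_{i,e}1/w_{i,e}$, computed at $\hat s$.

\begin{theorem}[Exactness and optimality of \Refl]\label{thm:upper}
Let $\X$ be finite. For all $n$, $\varepsilon$ and $s$, both versions of \Refl{} have a bounded budget and are irreducible, aperiodic and reversible with respect to $\pi_s^{\otimes n}$. For every $s$ and $f$,
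\[
\lim_{\varepsilon\to0}\ \lim_{n\to\infty}\C(f)=
\begin{cases}
Q_w(f)&\text{with a fixed positive design }w,\\
\C^\star(f)&\text{with self-tuning for }f.
\end{cases}
\]
Hence the infimum of $\C(f)$ over all exact samplers equals $\C^\star(f)$.

See Appx.~\ref{app:upper} for the proof.
\end{theorem}

The first limit holds for all $f$ with the same sampler. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore also determine every achievable trade-off between different functions.

\subsection{One judge: a factor of exactly two}

\begin{theorem}[Single-judge gap]\label{thm:two}
Let $m=1$ and let $\X$ be finite.
\begin{enumerate}
\item[(a)] For every exact sampler, every $s$ and every $\eta>0$, there is a proposal for which \Pref{} with $N=1$ costs at most $2+\eta$ times as much as that sampler, for all $f$ simultaneously.
\item[(b)] For every $\eta>0$, there are $\X$, $p_0$, $s$ and a nonconstant $f$ such that \Pref{} has $\C(f)\ge(2-\eta)\,\C^\star(f)$ for every proposal and every $N$.
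\end{enumerate}
See Appx.~\ref{app:two} for the proof.
\end{theorem}

Thus memory, non-reversibility, reference states, larger budgets and sequential stopping can together save only a factor of two over a well-tuned one-vote chain. The proposal in (a) depends on $s$ and is reversible for $p_0$. Choosing $q=\pi$, which is natural for ordinary MH, can be far worse (Sec.~\ref{sec:perfect}).

\subsection{Several judges: an unbounded gap}

\Pref{} asks all judges about the same pair. This forces a stronger lower bound.

\begin{theorem}[Multi-judge lower bound for \Pref]\label{thm:multi}
For every proposal, every $N$ and every $f\in L^2(\pi)$, \Pref{} satisfies $\C(f)\ge\Cov_\pi(f,h)^2$ whenever $h$ is bounded and measurable, and
\[
|h(x)-h(y)|\le\sum_i\ell_i(x,y)\qquad\text{for all }x,y .
\]
See Appx.~\ref{app:multi} for the proof.
\end{theorem}

In transport terms, \Pref{} pays for one transport problem with the summed lengths. The optimum pays for $m$ separate problems and sums their values. The next section shows how large the difference can be.

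\section{Examples}\label{sec:examples}

\subsection{A perfect proposal}\label{sec:perfect}

Let $p_0$ be uniform on $\{0,1\}^d$, and let $s(x)$ count the ones in $x$. Then $\Var_\pi(s)=de/(1+e)^2$. With $q=\pi$, ordinary MH produces an independent sample from each score evaluation. By Corollary~\ref{cor:heat}, every exact vote-based sampler needs at least $0.44\,d$ votes per effective sample of $s$.

Using the target as the proposal can even be a poor choice. Let $\X=\{0,\dots,M\}$ and $s(x)=\Delta_\star x$, with $p_0\propto e^{-s}$ so that $\pi$ is uniform. Then \Pref{} with $q=\pi$ has $\C(s)=\Omega(M)\cdot\C^\star(s)$, uniformly in $N$. The calculation is in Appx.~\ref{app:two}.

\subsection{Two additive judges: four votes versus $\Omega(d)$}

Let $p_0$ be uniform on $\{0,1\}^{2d}$. Let $s_1$ and $s_2$ count the ones in the first and second halves. Under $\pi$, the centered scores $\bar s_1,\bar s_2$ are independent centered binomials. Take $f=\bar s_1\bar s_2$, whose mean is the covariance between the judges. Then $\Var_\pi(f)=\Theta(d^2)$.

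A function $h$ that is admissible for judge 1 varies by at most $2$ on each level set of $s_1$. It is therefore within $1$ of a function of $s_1$. Since $\E[f\mid s_1]=0$, we get $W_1(f)\le\E|f|$, and the same holds for $W_2$. Hence $\C^\star(f)\le4\Var_\pi(f)$.

For \Pref, take
\[
h=\frac{|\bar s_1+\bar s_2|-|\bar s_1-\bar s_2|}{2\lambda}
=\frac{\operatorname{sign}(f)\min\{|\bar s_1|,|\bar s_2|\}}{\lambda}.
\]
Then $|h(x)-h(y)|\le\lambda^{-1}\sum_i|s_i(x)-s_i(y)|\le\sum_i\ell_i(x,y)$. Since $fh\ge0$, the central limit theorem gives $\Cov_\pi(f,h)=\E[fh]=\Omega(d^{3/2})$. By Theorem~\ref{thm:multi}, \Pref{} needs $\Omega(d)$ votes per effective sample, whatever its proposal and budget.

\subsection{Two conflicting judges: $O(M^2)$ votes versus $\Omega(e^M)$}

Let $p_0$ be uniform on $2M$ states with score pairs
\[
x:(M,0),\qquad y:(0,M),\qquad a_j:(j,-M),\qquad b_j:(-M,j),\qquad 1\le j<M .
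\]
Each judge has a favorite, $x$ or $y$. The other states have total target mass at most $e^{-M}$, and $\pi(x)\in[1/3,1/2]$. Let $f$ be the indicator of $x$, so that $\Var_\pi(f)\ge2/9$.

Every other state differs from $x$ by at least $M$ in some score. Theorem~\ref{thm:multi} with $h=e^{M/2}f$ shows that \Pref{} needs at least $\frac29e^M$ votes per effective sample.

For judge 1, however, the $a_j$ form a ladder of unit score steps from $x$ to $y$, and each $b_j$ is one hop of length $2\cosh(M/2)$ from $y$. Every admissible $h$ therefore satisfies
\[
\Cov_\pi(f,h)=\pi(x)\sum_z\pi(z)\big(h(x)-h(z)\big)\le M\cosh(1/2)+e^{-M}\cosh(M/2).
\]
For judge 2, the $b_j$ form the ladder and each $a_j$ is one such hop from $x$, so the same bound holds. Hence $\C^\star(f)=O(M^2)$. The saving comes from comparisons with states that are almost never sampled.

\section{Discussion}

On finite spaces, the optimal cost of exact MCMC from Bradley--Terry votes is the transport quantity \eqref{eq:W}. With one judge, a search for better proposals can recover all but a factor of two of the possible gain, although the variance of the score sets a floor. With several judges, proposals alone can fall exponentially short, and it matters which pairs each judge sees.

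The results have limits. The lower bounds hold on general spaces, but we prove attainment only on finite ones. \Refl{} is an example that establishes the optimum: we do not bound the population size it needs, and computing $\omega_\tau$ can be expensive. The proposal in Theorem~\ref{thm:two}(a) is tuned to the scores. It remains open to approach $\C^\star$ with polynomial computation on structured spaces of exponential size.

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Estimation and optimal design.}
Information bounds under sequential sampling go back to Wolfowitz \cite{wolf}. The role of the comparison Laplacian in Bradley--Terry estimation is well known \cite{shah}, and $Q_w(f)$ is the Cram\'er--Rao bound for estimating $\pi f$ under design $w$. Theorem~\ref{thm:upper} shows that a time-homogeneous, exactly stationary chain can approach this bound. The minimization over $w$ is an instance of Elfving's argument \cite{elf}, and the link between optimal conductances and transport appears in \cite{bb}. The number $\Delta_\star$ is the classical optimal design point for a logistic slope \cite{ftw}.

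\paragraph{Markov chain constructions.}
Chains that conserve a sufficient statistic are studied in \cite{dst}, and Metropolized reflections in \cite{bw}. The one-vote chain in Theorem~\ref{thm:two}(a) is a Barker chain of the kind used with human subjects in \cite{people}. Its weights $1/(e^{s(x)}+e^{s(y)})$ also appear in spectral maximum-likelihood ranking \cite{mg}. The familiar factor of two between Barker and Metropolis \cite{lr} compares two rules per step with the same proposal. Ours compares one chain with all exact samplers per vote.

\section{Mathematical Proofs}

For finite $\X$, let $H=\{u\in\mathbb R^\X:\sum_xu(x)=0\}$ and put
\[
\Sigma=\operatorname{diag}(\pi)-\pi\pi^\top,\qquad g=\Sigma f\in H,
\]
so that $\Cov_\pi(f,h)=g^\top h$. The matrix $\Sigma$ is positive definite on $H$, and so is each $L_i$ when $w$ is positive. All matrix inverses are taken on $H$. For positive $w$, completing the square in \eqref{eq:Q} gives
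\begin{equation}\label{eq:R}
Q_w(f)=g^\top Rg,\qquad R:=\sum_iL_i^{-1}.
\end{equation}
Rescaling $h$ in \eqref{eq:Q} shows that $Q_{w'}\le Q_w/(1-\eta)$ whenever $w'\ge(1-\eta)w$ entrywise. Any design can therefore be made positive at an arbitrarily small relative loss.

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:heat}}\label{app:lower}

The following lemma allows perturbations that leave the Bradley--Terry model. Theorem~\ref{thm:multi} needs this generality.

\begin{lemma}[Response inequality]\label{lem:resp}
Fix a sampler and scores $s$. Shift the log-odds of each query $(i,x,y)$ by $t\,a_i(x,y)$, where the $a_i$ are bounded and antisymmetric. Suppose that, for small $|t|$, the transitions still stop almost surely and have an invariant law $\mu_t$ with $\KL(\mu_0\|\mu_t)\le C_0t^2/2$. Suppose also that under $\mu_t$ each displayed sample has law proportional to $e^{th}\pi$, with $h$ bounded. Let
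\[
I:=\E_{\mu_0}\sum_{\text{votes }(i,x,y)\text{ in one step}}\frac{a_i(x,y)^2}{\ell_i(x,y)^2}.
\]
If $f\in L^2(\pi)$ and $\C(f)<\infty$, then $\Cov_\pi(f,h)^2\le I\cdot\avar(f)$.
\end{lemma}

\begin{proof}
Let $\psi(\theta)=\log(1+e^\theta)$. A vote with log-odds $\theta$ has $\psi''(\theta)=\ell^{-2}$. Since $|(\log\psi'')'|\le1$, the relative entropy of this vote with respect to its perturbation is
\[
\psi(\theta+ta)-\psi(\theta)-ta\,\psi'(\theta)\le\frac{t^2a^2}{2\ell^2}\,e^{|ta|}.
\]
Fix $T$, and let $P_t$ be the law of the full record of $T$ steps started from $\mu_t$. Given the past, the choice of query and the internal randomness have the same law for all $t$. Apply the chain rule to the record truncated after a fixed number of votes, and let that number grow. By stationarity,
\begin{equation}\label{eq:KL}
\KL(P_0\|P_t)\le\tfrac12t^2(C_0+TI)(1+o(1))\qquad(t\to0).
\end{equation}

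First let $f$ be bounded, and put $Y=\sum_{j<T}F(Z_j)$. Then
\[
\E_tY-\E_0Y=tT\Cov_\pi(f,h)+O(t^2).
\]
Also $\Var_tY\to\Var_0Y$, by \eqref{eq:KL} and Pinsker's inequality. For any real $b$, the Donsker--Varadhan inequality gives
\begin{align*}
\KL(P_0\|P_t)&\ge\E_0[-btY]-\log\E_te^{-btY}\\
&=bt(\E_tY-\E_0Y)-\tfrac12b^2t^2\Var_tY+O(|t|^3).
\end{align*}
Divide by $t^2/2$, let $t\to0$, and optimize over $b$. This yields
\[
T^2\Cov_\pi(f,h)^2\le(C_0+TI)\Var_0Y .
\]
For fixed $T$, both sides are continuous in $f\in L^2(\pi)$, so the inequality extends to all such $f$. Divide by $T^2$ and take the lower limit as $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the lower bounds we may assume $\C(f)<\infty$. Given bounded $h_1,\dots,h_m$, apply Lemma~\ref{lem:resp} with $a_i(x,y)=h_i(y)-h_i(x)$ and $h=\sum_ih_i$. This perturbation replaces $s_i$ by $s_i+th_i$, so exactness supplies the hypotheses.

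If each $h_i$ is admissible for judge $i$, then $I\le B$. Hence $(\sum_i\Cov_\pi(f,h_i))^2\le\C(f)$, and taking suprema gives $\C^\star(f)\le\C(f)$.

If $\X$ is finite, then $I=BJ$ with $J=\sum_ih_i^\top L_ih_i$, for arbitrary $h_i$. Therefore
\[
2\Cov_\pi(f,h)-J\le2\sqrt{J\,\C(f)}-J\le\C(f),
\]
which proves $Q_w(f)\le\C(f)$.

It remains to minimize over $w$. Put $W=\sum_iW_i(f)$. We may assume that $f$ is nonconstant, so $W>0$. Let $h_i$ attain $W_i(f)$. Then $J\le1$ for every design, and inserting the functions $Wh_i$ into \eqref{eq:Q} gives $Q_w(f)\ge2W^2-W^2=W^2$.

Conversely, orient each pair $e=(x,y)$ and write $\nabla_eh=h(y)-h(x)$. Linear programming duality gives flows $j_{i,e}$ with
\[
g^\top h=\sum_ej_{i,e}\nabla_eh\quad\text{for all }h,
\qquad \sum_e\ell_i(e)|j_{i,e}|=W_i(f).
\]
Choose $w_{i,e}=\ell_i(e)|j_{i,e}|/W$. Maximizing each term of \eqref{eq:Q} separately gives
\[
Q_w(f)\le\sum_{(i,e):\,j_{i,e}\ne0}\frac{j_{i,e}^2\,\ell_i(e)^2}{w_{i,e}}=W^2. \qedhere
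\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heat}]
By the definition of $\lambda$, we have $|s_i(x)-s_i(y)|\le\lambda\ell_i(x,y)$. Every truncation of $s_i/\lambda$ is thus admissible for judge $i$, so $W_i(S)\ge\Cov_\pi(S,s_i)/\lambda$. Summing over $i$ gives $\sum_iW_i(S)\ge\Var_\pi(S)/\lambda$.

In the stated example, neighboring states have length $\Delta_\star/\lambda$. Every admissible $h$ therefore satisfies $|h(x)-h(y)|\le|s(x)-s(y)|/\lambda$. For independent $X,X'\sim\pi$,
\[
\Cov_\pi(s,h)=\tfrac12\E\big[(s(X)-s(X'))(h(X)-h(X'))\big]\le\Var_\pi(s)/\lambda. \qedhere
\]
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:cons} and Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
By \eqref{eq:joint}, the probabilities of $c'$ after and before the update are, up to the same normalizing constant,
\[
\sum_\tau e^{\sum_i\langle s_i,\tau_i\rangle}\sum_c\omega_\tau(c)U(c'\mid c,\tau)
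\qquad\text{and}\qquad
\sum_\tau e^{\sum_i\langle s_i,\tau_i\rangle}\omega_\tau(c').
\]
Distinct exponentials are linearly independent functions of $s$. The two sums thus agree for all $s$ exactly when their coefficients agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: exactness.}
Condition on the design, which is independent of the current state in both versions. The center $c^\circ$ then depends only on $\tau$, so $c\mapsto2c^\circ-c$ is an involution at fixed $\tau$. Line 4 is therefore reversible for $\omega_\tau$, which is proportional to the conditional law of $c$ given $\tau$. Averaging over $\tau$ and the design shows that the old and new counts form an exchangeable pair. Under $\pi^{\otimes n}$, a tuple is uniform given its counts. Hence lines 2--5 are reversible for $\pi^{\otimes n}$.

Line 1 applies $P_1^{\otimes n}$, where $P_1$ is a $\pi$-reversible kernel with positive entries. The full kernel $P$ is thus reversible, irreducible and aperiodic. Let $\rho<1$ be the norm of $P_1$ on mean-zero functions in $L^2(\pi)$. Taking products of eigenfunctions shows that $P_1^{\otimes n}$ has the same norm on mean-zero functions. Consequently, on that subspace,
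\begin{equation}\label{eq:gap}
\|P\|\le1-\varepsilon(1-\rho)\qquad\text{for every }n .
\end{equation}

\emph{Step 2: a local limit theorem.}
Consider any deterministic sequence of designs that converges to a positive $w$. In stationarity, put
\[
\xi=\frac{c-n\pi}{\sqrt n},\qquad \zeta_i=\frac{k_i-\E k_i}{\sqrt n}.
\]
These are independent centered vectors in $H$ with bounded fourth moments. The covariance of $\xi$ is $\Sigma$, and that of $\zeta_i$ tends to $L_i$.

Delete one coordinate $x_0$, so that $c$ and each $k_i$ are sums of independent bounded vectors in $\mathbb Z^{|\X|-1}$. On the fundamental cube centered at the origin, their characteristic functions have modulus at most $e^{-\kappa n|\theta|^2}$, for some $\kappa>0$ and all large $n$. For $c$ this follows from $\pi>0$. For $k_i$ it follows from the $\Omega(n)$ votes on each pair $\{x,x_0\}$. Fourier inversion and dominated convergence give, uniformly over the lattice,
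\begin{equation}\label{eq:llt}
\mathbb P(c,k)=\beta_n\big(\varphi(\xi,\zeta)+o(1)\big),\qquad
\varphi(\xi,\zeta)=\exp\Big(-\tfrac12\xi^\top\Sigma^{-1}\xi-\tfrac12\sum_i\zeta_i^\top L_i^{-1}\zeta_i\Big),
\end{equation}
where $\beta_n>0$ does not depend on $(c,k)$.

\emph{Step 3: the reflection is asymptotically linear.}
Changing $c$ by $\sqrt n\,u$ at fixed totals changes each $k_i$ by $-\sqrt n\,u$. The function $\Phi(u)=\varphi(\xi+u,\zeta_1-u,\dots,\zeta_m-u)$ on $H$ satisfies
\[
\Phi(u)=\Phi(u^*)\exp\big(-\tfrac12(u-u^*)^\top(\Sigma^{-1}+R)(u-u^*)\big),
\]
where
\[
u^*=(\Sigma^{-1}+R)^{-1}\Big(\sum_iL_i^{-1}\zeta_i-\Sigma^{-1}\xi\Big).
\]
Restrict $(\xi,\zeta)$ to a compact set. Then $\Phi(u^*)\ge\Phi(0)$ is bounded away from zero. At fixed totals, $\omega_\tau$ is proportional to the probability in \eqref{eq:llt}, and the lattice of possible $u$ has mesh $O(n^{-1/2})$. Hence $u^\circ=(c^\circ-c)/\sqrt n$ satisfies $\Phi(u^\circ)\ge\Phi(u^*)-o(1)$, which forces $u^\circ=u^*+o(1)$ uniformly.

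Since $\Phi(2u^*)=\Phi(0)$, the acceptance probability tends to one uniformly as well. By tightness, the value $\xi'$ after lines 2--5 satisfies
\[
\xi'-\xi-2u^*\to0\quad\text{in probability.}
\]
By Step 1, $\xi'$ has the law of $\xi$. All three terms have bounded fourth moments, so the convergence holds in $L^2$. The $\zeta_i$ have mean zero given the current state. Therefore
\begin{equation}\label{eq:A}
\E[\xi'\mid\text{current state}]=A\xi+o_{L^2}(1),
\qquad A=\mathrm{Id}-2(\mathrm{Id}+\Sigma R)^{-1}.
\end{equation}

\emph{Step 4: the asymptotic variance.}
Under line 1, the conditional mean of $\xi'$ is $P_1^\top\xi$. Regard $\xi$ as a vector-valued function of the state. Then
\[
P\xi=A_\varepsilon\xi+r_n,\qquad A_\varepsilon=(1-\varepsilon)A+\varepsilon P_1^\top,
\]
where $r_n$ has mean zero and tends to zero in $L^2$. The matrix $\mathrm{Id}-A$ is invertible, and so is $\mathrm{Id}-A_\varepsilon$ for small $\varepsilon$. Fix such an $\varepsilon$. By \eqref{eq:gap},
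\[
(\mathrm{Id}-P)^{-1}\xi=(\mathrm{Id}-A_\varepsilon)^{-1}\big(\xi+(\mathrm{Id}-P)^{-1}r_n\big)
=(\mathrm{Id}-A_\varepsilon)^{-1}\xi+o_{L^2}(1).
\]
Since $F=\pi f+f^\top\xi/\sqrt n$, summing the autocovariances gives
\begin{align*}
n\avar(f)&=2\,\E\big[(f^\top\xi)\,f^\top(\mathrm{Id}-P)^{-1}\xi\big]-f^\top\Sigma f\\
&\xrightarrow[n\to\infty]{}\ 2f^\top(\mathrm{Id}-A_\varepsilon)^{-1}\Sigma f-f^\top\Sigma f .
\end{align*}
As $\varepsilon\to0$, the matrix $2(\mathrm{Id}-A_\varepsilon)^{-1}$ tends to $\mathrm{Id}+\Sigma R$. The last expression then tends to $f^\top\Sigma R\Sigma f$, which is $Q_w(f)$ by \eqref{eq:R}. Finally, $B/n$ converges to $1+O(\varepsilon)$. This proves the first limit.

\emph{Step 5: self-tuning.}
By \eqref{eq:Q}, $Q_w(f)$ is nonnegative and convex in $w$. The penalized objective is therefore strictly convex and diverges at the boundary of the simplex. It is jointly continuous in the scores and in positive $w$. Its minimizer $w_\varepsilon(s)$ is thus unique, positive and continuous in $s$. By the law of large numbers, $w_\varepsilon(\hat s)\to w_\varepsilon(s)$ in probability.

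Steps 2 and 3 hold for every deterministic sequence of designs with this limit, with moment bounds that are uniform over designs. Conditioning on the pilot therefore gives \eqref{eq:A} with $w=w_\varepsilon(s)$. The pilot costs $o(n)$ votes.

The design now depends on $\varepsilon$, so we must recheck the limit in Step 4. Comparing $w_\varepsilon(s)$ with any fixed positive design $w'$ gives
\[
\C^\star(f)\le Q_{w_\varepsilon}(f)\le Q_{w_\varepsilon}(f)+\varepsilon\sum_{i,e}\frac1{w_{\varepsilon,i,e}}\le Q_{w'}(f)+O(\varepsilon).
\]
We can take $Q_{w'}(f)$ arbitrarily close to $\C^\star(f)$. Hence $Q_{w_\varepsilon}(f)\to\C^\star(f)$, and the penalty tends to zero. Since $\|R\|=O(\sum_{i,e}1/w_{\varepsilon,i,e})$, it follows that $\varepsilon\|R\|\to0$.

To use this, put $G=(\mathrm{Id}-A)\Sigma=2(\Sigma^{-1}+R)^{-1}$ and $G_1=(\mathrm{Id}-P_1^\top)\Sigma$. The matrix $G_1$ does not depend on $\varepsilon$, and it is symmetric positive definite on $H$ by reversibility. Because $\varepsilon\|G^{-1}\|\to0$, the matrix
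\[
G_\varepsilon:=(\mathrm{Id}-A_\varepsilon)\Sigma=(1-\varepsilon)G+\varepsilon G_1
\]
lies between $(1-\varepsilon)G$ and $(1+o(1))G$ as a quadratic form. In particular it is invertible, and Step 4 gives
\begin{align*}
\lim_{n\to\infty}n\avar(f)&=2g^\top G_\varepsilon^{-1}g-f^\top\Sigma f\\
&=(1+o(1))\big(f^\top\Sigma f+Q_{w_\varepsilon}(f)\big)-f^\top\Sigma f .
\end{align*}
This tends to $\C^\star(f)$ as $\varepsilon\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

For a reversible chain on $\X$, write $\phi_{xy}=\pi(x)P(x,y)$ and $\mathcal E(f)=\sum_{\{x,y\}}\phi_{xy}(f(x)-f(y))^2$. Let $\bar f=f-\pi f$ and $V=\Var_\pi(f)$. The spectral measure $\nu$ of $\bar f$ on $[-1,1]$ has mass $V$, and
\[
\mathcal E(f)=\int(1-z)\,d\nu,\qquad \avar(f)=\int\frac{1+z}{1-z}\,d\nu .
\]
Jensen's inequality and the bound $1-z\le2$ give, respectively,
\begin{equation}\label{eq:spec}
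\avar(f)\ge\frac{2V^2}{\mathcal E(f)}-V,
\qquad
\avar(f)\ge\tfrac14\,\E\big(\bar f(X_0)+\bar f(X_1)\big)^2 .
\end{equation}

\begin{proof}[Proof of (a)]
By Theorem~\ref{thm:lower} and the remark after \eqref{eq:R}, it suffices to achieve $\C\le2Q_w$ for each positive design $w$. For $y\ne x$, set
\[
q(y\mid x)=\frac{\kappa\,w_{\{x,y\}}}{p_0(x)\,(e^{s(x)}+e^{s(y)})},
\]
with $\kappa>0$ small enough, and put the remaining mass on $x$. Then $r_0=1$, so the one-vote rule moves to the winner of the vote.

Let $Z=\sum_xp_0(x)e^{s(x)}$. In stationarity, the pair $\{x,y\}$ is queried with probability $\kappa w_{\{x,y\}}/Z$. Thus $B=\kappa/Z$ and $\phi_{xy}=Bw_{\{x,y\}}/\ell_1(x,y)^2$. Equivalently, $\operatorname{diag}(\pi)(\mathrm{Id}-P)=BL_1$. Therefore
\[
\avar(f)=2\langle\bar f,(\mathrm{Id}-P)^{-1}\bar f\rangle_\pi-V=\frac2B\,g^\top L_1^{-1}g-V\le\frac2B\,Q_w(f). \qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
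Take $\X=\{0,\dots,M\}$ with $M\ge2$, and $f(x)=s(x)=\Delta_\star x$. Choose $p_0>0$ so that $\pi(0)=2/3$ and $\pi(M)=1/6$. Then $V\to\infty$ with $M$, and $\C^\star(f)=V^2/\lambda^2$ by Corollary~\ref{cor:heat}.

Consider any $q$ and $N$ with $\C(f)<\infty$. Let $u_{xy}=\pi(x)q(y\mid x)+\pi(y)q(x\mid y)$, so that $B=N\sum_{\{x,y\}}u_{xy}$. Acceptance requires at least one favorable vote. Hence $\bar\alpha(x,y)\le Np_1$ and $\bar\alpha(y,x)\le N(1-p_1)$. By reversibility,
\[
u_{xy}\ge\frac{\phi_{xy}}{Np_1}+\frac{\phi_{xy}}{N(1-p_1)}=\frac{\phi_{xy}\,\ell_1(x,y)^2}{N}.
\]
Also $u_{xy}\ge\phi_{xy}$. It follows that $\mathcal E(f)\le B\gamma_N$, where
\[
\gamma_N:=\sup_{\Delta>0}\ \Delta^2\min\Big\{\frac1{4\cosh^2(\Delta/2)},\ \frac1N\Big\}.
\]
Note that $\gamma_N\le\lambda^2$ and $\gamma_N\to0$. The first bound in \eqref{eq:spec} now gives
\begin{equation}\label{eq:two}
\C(f)\ge2V^2/\gamma_N-BV .
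\end{equation}

In stationarity, $\mathbb P(X_0=X_1=0)\ge1/3$. We also have $\pi f\ge\Delta_\star M/6$ and $V\le\Delta_\star^2M^2/4$. The second bound in \eqref{eq:spec} therefore gives $\avar(f)\ge(\pi f)^2/3\ge V/27$. Thus $BV\le27\,\C(f)$, and \eqref{eq:two} implies $\C(f)\ge V^2/(14\gamma_N)$.

Choose an absolute constant $N_0$ such that $\gamma_N\le\lambda^2/28$ for all $N\ge N_0$. For these $N$, we have $\C(f)\ge2\,\C^\star(f)$. For $N<N_0$, we have $B\le N_0$, and \eqref{eq:two} gives $\C(f)\ge(2-N_0\lambda^2/V)\,\C^\star(f)$. Let $M\to\infty$.
\end{proof}

\paragraph{The perfect proposal of Section~\ref{sec:perfect}.}
Here $q=\pi$ is uniform and $f=s$. Bounding the acceptance probability in the downhill direction gives
\[
\phi_{xy}\le(M+1)^{-2}\min\{1,Ne^{-\Delta_\star|x-y|}\}.
\]
Hence $\mathcal E(s)\le V$ and $\mathcal E(s)=O(\log^3(2N)/M)$. By \eqref{eq:spec}, $\avar(s)\ge V^2/\mathcal E(s)$. Since $B\ge N/2$, we obtain
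\[
\C(s)=\Omega\Big(\frac{MV^2N}{\log^3(2N)}\Big)=\Omega(M)\cdot\C^\star(s).
\]

\subsection{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

\begin{proof}
Assume $\C(f)<\infty$. Divide each increment of $h$ among the judges by setting
\[
a_i(x,y)=\big(h(y)-h(x)\big)\,\frac{\ell_i(x,y)}{\sum_j\ell_j(x,y)} .
\]
These functions are bounded and antisymmetric, and $|a_i|\le\ell_i$. Shifting the log-odds by $ta_i$ multiplies the product of the judges' odds by $e^{t(h(y)-h(x))}$.

The perturbed judges need not follow a Bradley--Terry model. However, \eqref{eq:balance} holds for arbitrary vote probabilities, so the perturbed \Pref{} chain is reversible for $\mu_t\propto e^{th}\pi$. Since $h$ is bounded, $\KL(\mu_0\|\mu_t)=O(t^2)$. Lemma~\ref{lem:resp} applies with $I\le B$ and gives $\Cov_\pi(f,h)^2\le\C(f)$.
\end{proof}

\end{document}
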